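\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bA}{\mathbf{A}}
\DeclareMathOperator{\Argmax}{Argmax}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Full Gradient DQN on a Single Trajectory:\\ A Counterexample and a Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Full Gradient DQN (FG-DQN) was introduced with a theorem stating that it converges almost surely to a critical point of the Bellman error. We show that this fails when the samples come from a single trajectory, even if the Bellman error is a convex parabola in one variable. We then determine how large the failure can be. Suppose that the sample gradients at the limit have norm at most $G$ and that the injected noise has amplitude $\sigma$. For every smooth parametrization, the distance from zero to the Clarke subdifferential at the limit is at most $(G-\sigma)^+/2$. Our examples come arbitrarily close to this value for every $G>\sigma$ and every discount factor.

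\medskip
\noindent{\bf AMS subject classification:} Primary 93E35, Secondary 62L20, 49J52, 90C40
\end{abstract}

\section{Introduction}

Q-learning \cite{Watkins} with function approximation, and its neural version DQN \cite{Mnih} in particular, is widely used and can diverge. Baird \cite{Baird} exhibited divergence with linear features and proposed gradient descent on the Bellman error as a remedy. This remedy can be slow, and it can end in a poor local minimum. Its attraction is that, being a gradient method, it is expected at least to reach a point where the gradient vanishes.

Avrachenkov, Borkar, Dolhare and Patil \cite{ABDP} developed this idea into FG-DQN. Their scheme differentiates through the maximum in the target, replaces double sampling by a conditional form of experience replay, and adds uniform noise so that the iterates never land on a tie between actions. Theorem~1 of \cite{ABDP} states that, along a trajectory generated by a fixed randomized policy, the iterates converge a.s.\ to a critical point of the Bellman error. The authors also expect the limit to be a local minimum. Later, Lee and Yang \cite{LY} studied the Clarke subdifferential of this objective and full-batch descent on it.

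The objective is non-smooth, and much is now known about such problems. Subgradient descent with unbiased noise on a tame function accumulates at Clarke critical points \cite{DDKL}. For generic Clarke regular functions, its limits are local minima \cite{DDJ}. Without regularity, J.~Li \cite{Li} and S.~Li and Hu \cite{LH} recently showed that bounded noise can leave the iterates at a point that is not a local minimum. Those limits are still Clarke critical.

Differentiating a sum term by term can also create artificial stationary points, which are not Clarke critical \cite{BP}. An iteration started exactly at one of them may stay there \cite[Example~1]{BHS}, but with independent samples almost every run avoids them \cite{BHS,BLP}. For dependent samples, the limiting differential inclusions in \cite{Pauwels} and \cite{ABDP} do not exclude these points. We know of no earlier example in which they attract an open set of initial conditions in the presence of noise, and of no sharp bound on the gradient at such a limit.

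We give both here. Section~3 describes a deterministic problem with two states, two actions and one parameter. Its Bellman error is $8-2\theta+\frac{29}{8}\theta^2$, yet FG-DQN converges a.s.\ to $0$ from every negative initial value. Thus Theorem~1 of \cite{ABDP} is false as stated, and no change in the notion of subdifferential repairs it. Section~4 shows that the worst-case size of the gradient at the limit is exactly
\[
\tfrac12\,(G-\sigma)^+ ,
\]
where $G$ is the largest norm of a sample gradient there and $\sigma$ is the noise amplitude. The upper bound holds in every dimension and needs neither tameness nor genericity. In particular, noise guarantees a Clarke critical limit precisely when it is as large as the sample gradients.

\section{FG-DQN reinforcement learning}

\subsection{The Bellman error}

Consider a Markov decision process with finite state and action spaces, transition probabilities $p(y|x,u)$, rewards $r(x,u)$ and discount factor $\gamma\in(0,1)$. A fixed stationary randomized policy generates the state-action chain $(X_n,U_n)$, which we take to be irreducible with stationary law $\mu$. Put $\nu(x,u,y):=\mu(x,u)p(y|x,u)$. Then $Z_n:=(X_n,U_n,X_{n+1})$ is an irreducible chain on $\Z:=\{z:\nu(z)>0\}$ with stationary law $\nu$. We write $\mathsf P$ for its transition matrix.

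For a family $Q(x,u;\theta)$, $\theta\in\R^d$, let $V(y;\theta):=\max_vQ(y,v;\theta)$. The residual and the Bellman error are
\[
\delta(x,u;\theta):=r(x,u)+\gamma\sum_yp(y|x,u)V(y;\theta)-Q(x,u;\theta),\qquad
\E(\theta):=\frac12\sum_{x,u}\mu(x,u)\delta(x,u;\theta)^2 .
\]
Up to the factor $\frac12$, this is the `true Bellman error' of \cite{ABDP}. Its Clarke subdifferential is denoted by $\partial\E$ (see the Appendix). All norms are Euclidean.

\subsection{The scheme}

FG-DQN is the iteration
\begin{equation}\label{FG}
\theta_{n+1}=\theta_n-a(n)\Big[\big(\delta(X_n,U_n;\theta_n)+\zeta_n\big)\big(\gamma\nabla Q(X_{n+1},v_n;\theta_n)-\nabla Q(X_n,U_n;\theta_n)\big)+\xi_{n+1}\Big],
\end{equation}
where $v_n\in\Argmax Q(X_{n+1},\cdot\,;\theta_n)$. The term $\zeta_n$ is the error made in estimating the residual from stored transitions out of $(X_n,U_n)$. It vanishes when the dynamics are deterministic. The $\xi_n$ are i.i.d.\ uniform on $[-\sigma,\sigma]^d$, with $\sigma=1$ in \cite{ABDP}. We allow any $\sigma\ge0$.

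Let $\F_n$ be the history up to and including $\theta_n,Z_n,v_n,\zeta_n$. Given $\F_n$, the variables $\xi_{n+1}$ and $Z_{n+1}$ are independent, the first is uniform, and the second has law $\mathsf P(Z_n,\cdot)$. Throughout, the stepsizes are positive and nonincreasing, with
\begin{equation}\label{steps}
\sum_na(n)=\infty,\qquad\sum_na(n)^2<\infty,\qquad a(n+1)/a(n)\to1 .
\end{equation}
The largest norm of a sample gradient at $\theta$ is
\[
\Gamma(\theta):=\max\Big\{|\delta(x,u;\theta)|\,\|\gamma\nabla Q(y,v;\theta)-\nabla Q(x,u;\theta)\| : (x,u,y)\in\Z,\ v\in\Argmax Q(y,\cdot\,;\theta)\Big\}.
\]

Theorem~1 of \cite{ABDP} asserts a.s.\ convergence to a point at which the Fr\'echet subdifferential of $\E$ contains zero. Its hypotheses are the following.
\begin{itemize}
\item[(C1)] $Q$ is bounded and $C^2$ with bounded derivatives, ties occur on a closed nowhere dense null set, and there are finitely many critical points.
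\item[(C2)] The iterates are a.s.\ bounded.
\item[(C3)] The replay errors tend to zero a.s.\ and satisfy a summability condition.
\end{itemize}

\section{The issues with FG-DQN learning}

\subsection{A barrier at a tie}

In this section the dynamics are deterministic, there are two actions, $d=1$, and $Q(x,u;\theta)=\phi(x,u)\theta$. The two features of each state $y$ are distinct, and we call them $\phi^-(y)<\phi^+(y)$. If $(x,u)$ leads to $y$, set
\[
b^\pm(x,u):=\gamma\phi^\pm(y)-\phi(x,u),\qquad s^\pm(x,u):=-r(x,u)\,b^\pm(x,u).
\]
Then $\delta=r+b^\pm\theta$ for $\pm\theta\ge0$, and $\E'(0\pm)=-\sum\mu s^\pm$. Iteration \eqref{FG} becomes
\begin{equation}\label{one}
\theta_{n+1}=\big(1-a(n)(b^\pm)^2\big)\theta_n+a(n)(s^\pm-\xi_{n+1}),
\end{equation}
with $b^\pm,s^\pm$ evaluated at $(X_n,U_n)$. The sign is that of $\theta_n$, and either sign may be used at $\theta_n=0$.

\bigskip
\noindent\textbf{Lemma 1} Suppose that all $b^\pm$ are nonzero and $\E'(0-)<0$. Let $\eta>0$ and $B(x)\ge0$ be such that, whenever $(x,u)$ leads to $y$,
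\begin{equation}\label{barrier}
s^-(x,u)+\sigma\le B(y)-\eta,\qquad\text{and}\qquad B(x)+s^+(x,u)+\sigma\le B(y)-\eta\ \text{ if }B(x)>0 .
\end{equation}
Suppose also that, for all $n$,
\begin{equation}\label{small}
a(n)\max(b^\pm)^2\le1,\qquad\big(1-a(n+1)/a(n)\big)\max B<\eta .
\end{equation}
If $\theta_0<0$, then on every sample path the iterates stay in a fixed compact interval and satisfy $\theta_n<B(X_n)a(n)$. Moreover, $\theta_n\to0$ a.s.

\bigskip
\noindent\textbf{Proof:} By \eqref{one}, $\theta_{n+1}$ is a convex combination of $\theta_n$ and $(s^\pm-\xi_{n+1})/(b^\pm)^2$. This gives the compact interval.

Suppose $\theta_n<B(X_n)a(n)$. If \eqref{one} uses the minus sign, then $\theta_n\le0$ and the first part of \eqref{barrier} applies. If it uses the plus sign, then $\theta_n\ge0$, so $B(X_n)>0$ and the second part applies. In both cases
\[
\theta_{n+1}\le(B(X_{n+1})-\eta)a(n)<B(X_{n+1})a(n+1).
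\]
The inequality follows for all $n$ by induction.

The product of $\theta$ and the sample gradient is $H(z,\theta):=\delta(x,u;\theta)(\delta(x,u;\theta)-r(x,u))$. Unlike the sample gradient itself, it is Lipschitz in $\theta$ on our interval. We have
\[
\theta_{n+1}^2=\theta_n^2-2a(n)H(Z_n,\theta_n)-2a(n)\theta_n\xi_{n+1}+O(a(n)^2).
\]
Let $\bar H$ be the $\nu$-average of $H$ and put $c:=\sum\mu(b^-)^2>0$. For $\theta\le0$ we have $\bar H(\theta)=\E'(0-)\theta+c\theta^2\ge c\theta^2$. A positive iterate is $O(a(n))$. Hence $\bar H(\theta_n)+Ca(n)\ge c\theta_n^2$ for a constant $C$.

The martingale $\sum a(n)\theta_n\xi_{n+1}$ converges a.s. So does $\sum a(n)(H(Z_n,\theta_n)-\bar H(\theta_n))$, by (P2) of the Appendix and summation by parts. Therefore
\[
\theta_n^2+2\sum_{k<n}a(k)\big(\bar H(\theta_k)+Ca(k)\big)
\]
converges a.s. The series has nonnegative terms, so $\theta_n^2$ converges and $\sum a(n)\theta_n^2<\infty$. The limit must be zero. \hfill$\Box$

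\subsection{A two-state example}

Let $\gamma=\frac12$ and $\sigma=1$. There are two states. In each, the policy plays `stay' with probability $19/20$ and `switch' with probability $1/20$. The remaining data are as follows.
\[
\begin{array}{l|rr|rr|rr}
(x,u)&r&\phi&b^-&b^+&s^-&s^+\\\hline
(1,\text{stay})&4&-1&-5/2&1/2&10&-2\\
(1,\text{switch})&4&-7&15/2&21/2&-30&-42\\
(2,\text{stay})&-4&1&-1/2&5/2&-2&10\\
(2,\text{switch})&-4&7&-21/2&-15/2&-42&-30
\end{array}
\]
Each state has stationary probability $\frac12$. The two quadratic pieces of $\E$ coincide, and
\[
\E(\theta)=8-2\theta+\tfrac{29}8\theta^2\qquad\text{for all }\theta\in\R .
\]
Condition \eqref{barrier} holds with $B(1)=12$, $B(2)=0$ and $\eta=1$. Condition \eqref{small} holds for $a(n)=1/(n+111)$. By Lemma~1, \emph{$\theta_n\to0$ a.s.\ from every $\theta_0<0$, although $\E'(0)=-2$.}

The last two columns explain this. While the chain stays in state~1, the iterate is drawn to $0$ from both sides. On leaving state~1, it is always thrown to the left of $0$. In state~2 it is repelled from $0$, so it never receives the step $+10$ that is available on the right. The mean step is $+2$ on each side, but the side is correlated with the state. The same kind of correlation drives Parrondo's games \cite{HA}.

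The effect on the policy is severe. The minimizer $\theta=8/29$ gives the optimal policy, which moves to state~1 and remains there. Every $\theta<0$ gives the worst policy, and $\theta_n<0$ at every visit to state~2.

To meet (C1) literally, replace $Q$ by $\phi(x,u)\chi(\theta)$. Here $\chi$ is a bounded $C^2$ function with bounded derivatives and $\chi'>0$, equal to the identity on an open interval containing $8/29$ and the compact interval of Lemma~1. The iterates do not change. The only tie is at $0$, and the only critical point is $8/29$. Conditions (C2) and (C3) hold on every path. So all hypotheses of Theorem~1 of \cite{ABDP} hold, and its conclusion fails with probability one.

Two steps of the proof in \cite{ABDP} break down. The first treats the solution of the Poisson equation for the sample gradient as Lipschitz in $\theta$. That solution jumps at a tie, and the iterates can cross a tie without ever landing on it. The second places the sample gradients in the Fr\'echet subdifferential of the squared residual. This fails when the residual is negative, because the kink is then concave.

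\section{The worst-case gradient at the limit}

We first make the gradient at the limit as large as possible.

\bigskip
\noindent\textbf{Theorem 1} Let $\gamma\in(0,1)$, $0\le\sigma<G$ and $0<\alpha<(G-\sigma)/2$. There are a deterministic two-action problem, a fully supported stationary policy and a family $Q=\phi\theta$, $\theta\in\R$, with the following properties.
\begin{enumerate}
\item $\E$ is a strictly convex quadratic polynomial, $\Gamma(0)=G$, and $\E'(0)<-\alpha$.
\item For any stepsizes satisfying \eqref{steps}, with sufficiently many initial terms discarded, $\theta_n\to0$ a.s.\ from every $\theta_0<0$.
\end{enumerate}

\noindent\textbf{Proof:} We spread each large switching step of the example over a corridor of small steps. Choose $c\in(\sigma,G)$ with $(G-c)/2>\alpha$. Put $\eta:=(c-\sigma)/2$ and take an integer $m\ge2$ with $(m-1)\eta\ge G+\sigma$.

The states are the integers modulo $2m$ and the actions are $0$ and $1$. The pairs $(0,0)$ and $(m,0)$ leave the state unchanged. Every other pair $(x,u)$ leads to $x+1$. The policy plays action $1$ with probability $q$ at states $0$ and $m$, and is uniform elsewhere. With $W$ large, set
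\[
\phi(0,0)=-1,\qquad\phi(0,1)=-\frac1\gamma\Big(1+\frac{(1-\gamma)G}c\Big),\qquad\phi(x,u)=-W-u\quad(0<x<m),
\]
and $\phi(x+m,u)=-\phi(x,u)$ for $0\le x<m$.

Let $r(0,0)=c/(1-\gamma)$. Then $s^+(0,0)=-c$ and $s^-(0,0)=G$. For every other pair with $0\le x<m$, we have $b^\pm=\lambda W+O(1)$ as $W\to\infty$, where $\lambda\in\{-\gamma,1-\gamma,1\}$ is the same for both signs. Give such a pair the reward $(c+G)/(2b^+)$. For large $W$, both of its steps $s^\pm$ lie in $(-G,-c)$. Finally, put $r(x+m,u)=-r(x,u)$ for $0\le x<m$.

The construction gives $b^\pm(x+m,u)=-b^\mp(x,u)$ and $s^\pm(x+m,u)=s^\mp(x,u)$. Also, $\mu$ is invariant under $x\mapsto x+m$. Hence $\sum\mu(r+b^+\theta)^2$ and $\sum\mu(r+b^-\theta)^2$ are the same polynomial. It is strictly convex because all $b^\pm$ are nonzero. We have $\Gamma(0)=\max|s^\pm|=G$. As $q\to0$, both $\mu(0,0)$ and $\mu(m,0)$ tend to $\frac12$, so $\E'(0)\to-(G-c)/2$. This proves the first claim for small $q$.

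Let $B(x)=(m-x)\eta$ for $0\le x<m$, and $B(x)=0$ otherwise. Every pair except $(0,0)$ has $s^-+\sigma\le-2\eta$, and $s^-(0,0)+\sigma\le B(0)-\eta$. If $B(x)>0$, then $s^+(x,u)+\sigma\le-2\eta$, while $B$ decreases by at most $\eta$ in one transition. Thus \eqref{barrier} holds. Condition \eqref{small} holds for large $n$, so Lemma~1 gives the second claim. \hfill$\Box$

\bigskip
For the matching upper bound we need only the following parts of (C1) and (C3).

\medskip
\noindent\textbf{(A1)} Each $Q(x,u;\cdot)$ is continuously differentiable on $\R^d$.

\medskip
\noindent\textbf{(A2)} The replay errors satisfy $\zeta_n\to0$ a.s.

\bigskip
\noindent\textbf{Theorem 2} Under (A1) and (A2), a.s.\ on the event that $\theta_n$ converges, its limit $\theta_\infty$ satisfies
\begin{equation}\label{main}
\dist\big(0,\partial\E(\theta_\infty)\big)\le\tfrac12\big(\Gamma(\theta_\infty)-\sigma\big)^+ .
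\end{equation}

\medskip
The limiting differential inclusion does not depend on $\sigma$, so it cannot yield \eqref{main}. We work instead at the scale of a single step, where the iteration resembles the following random walk.

Fix finite sets $A_z$, $z\in\Z$, and vectors $g_{z,v}$, $v\in A_z$, of norm at most $G$. Label each $z$ either `max' or `min'. An \emph{instance} is a choice of $\F_0$-measurable offsets $o_{z,v}\in\R$. It defines
\[
\ell_{z,v}(w):=o_{z,v}+g_{z,v}\cdot w,\qquad f_z:=\max_v\ell_{z,v}\ \text{ or }\ \min_v\ell_{z,v},\qquad F:=\sum_z\nu(z)f_z,
\]
according to the label of $z$. The \emph{gap} of $(z,v)$ at $w$ is $|\ell_{z,v}(w)-f_z(w)|$. A \emph{walk} is a process
\begin{equation}\label{walk}
w_0=0,\qquad w_{k+1}=w_k-g_{Z_k,v_k}-\xi_{k+1},
\end{equation}
in which $v_k$ is $\F_k$-measurable and $(Z_k,v_k)$ has gap at most $1$ at $w_k$. Its steps have length at most $\Lambda:=G+\sigma\sqrt d$.

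\bigskip
\noindent\textbf{Lemma 2} Let $e$ be a unit vector and $\alpha>(G-\sigma)^+/2$. There are finite $M$ and $\rho$, independent of the instance and the walk, with the following property. If
\begin{equation}\label{descent}
F(w+te)\le F(w)-\alpha t+1\qquad\text{for }\|w\|\le\rho,\ 0\le t\le\rho,
\end{equation}
then some stopping time $1\le\tau\le M$ satisfies $E[F(w_\tau)-F(0)\,|\,\F_0]\le-2$.

\bigskip
\noindent\textbf{Proof:} We show that $F$ drifts downward outside a bounded number of bands of values, and that the noise can carry the walk through each band. Constants in $O(\cdot)$ do not depend on the instance, the walk, or the parameters $\epsilon$ and $L$ below.

\medskip
\noindent\emph{Step 1: choosing a scale.} Put $C_0:=\Lambda+3$ and $C_1:=2GC_0+1$. Let $\epsilon\in(0,1)$ and let $L_0\ge1/\epsilon$ be an integer. As $L$ runs through $L_0\lceil C_1/\epsilon\rceil^j$, $0\le j\le\sum_z|A_z|$, the intervals $(\epsilon L,C_1L]$ are disjoint. So at any point $w$, one of these intervals contains no gap. Take the smallest such $L$. It is bounded in terms of $\epsilon$ and $L_0$, uniformly in $w$ and the instance.

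The \emph{pattern} at $w$ is $\bA=(\bA_z)_z$, where $\bA_z$ consists of those $v$ for which $(z,v)$ has gap at most $\epsilon L$. There are finitely many possible patterns. Let $\psi_z(h)$ be the maximum or minimum of $g_{z,v}\cdot h$ over $v\in\bA_z$, according to the label, and let $\Psi:=\sum_z\nu(z)\psi_z$. These functions are positively homogeneous and $G$-Lipschitz.

Let $\|h\|\le C_0L$. Gaps are $2G$-Lipschitz, so for $v\notin\bA_z$ the gap at $w+h$ exceeds $1$. Consequently
\begin{equation}\label{approx}
|f_z(w+h)-f_z(w)-\psi_z(h)|\le\epsilon L,
\end{equation}
and, whenever $(z,v)$ has gap at most $1$ at $w+h$,
\begin{equation}\label{euler}
v\in\bA_z,\qquad|g_{z,v}\cdot h-\psi_z(h)|\le3\epsilon L .
\end{equation}

In Steps 2 and 3 we apply this at $w=w_s$ for a stopping time $s$, and condition on $\F_s$. We write $h_k:=w_{s+k}-w_s$, $z_k:=Z_{s+k}$ and $g_k:=g_{Z_{s+k},v_{s+k}}$.

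\medskip
\noindent\emph{Step 2: drift outside the bands.} For a pattern $\bA$, let
\[
\mathcal D(\bA):=\sum_z\nu(z)\,\mathrm{co}\{g_{z,v}:v\in\bA_z\}.
\]
Call $\bA$ \emph{balanced} if $0\in\mathcal D(\bA)$. Choose $\kappa>0$ such that $\dist(0,\mathcal D(\bA))\ge\kappa$ for all other patterns.

Suppose that the pattern at $w_s$ is not balanced. By separation, some unit vector $e'$ satisfies $\sum_z\nu(z)\min_{v\in\bA_z}e'\cdot g_{z,v}\ge\kappa$. Then \eqref{euler} and (P2) give $-E[e'\cdot h_L]\ge\kappa L-O(1)$. Hence $E\|h_L\|^2\ge\kappa^2L^2-O(L)$. On the other hand, expanding the square and using \eqref{euler}, (P2) and \eqref{approx} in turn,
\begin{align*}
E\|h_L\|^2&=-2\sum_{k<L}E[g_k\cdot h_k]+O(L)=-2\sum_{k<L}E[\psi_{z_k}(h_k)]+O(\epsilon L^2)\\
&=-2\sum_{k<L}E[\Psi(h_k)]+O(\epsilon L^2)=-2\sum_{k<L}E[F(w_{s+k})-F(w_s)]+O(\epsilon L^2).
\end{align*}
Fix $\epsilon$ small and $L_0=\lceil1/\epsilon\rceil$, and let $L_1$ be the resulting bound on $L$. Then some $\F_s$-measurable $k\in[1,L_1]$ satisfies
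\begin{equation}\label{drift}
E[F(w_{s+k})-F(w_s)\,|\,\F_s]\le-\kappa^2L/4\le-1 .
\end{equation}

For each balanced pattern, fix probability vectors $\lambda_z$ on $\bA_z$ with $\sum_{z,v}\nu(z)\lambda_z(v)g_{z,v}=0$. The affine function $\sum_{z,v}\nu(z)\lambda_z(v)\ell_{z,v}$ is then a constant $c_{\bA}$. If $\bA$ is the pattern at $w$, then $|F(w)-c_{\bA}|\le L_1$. Call $[c_{\bA}-L_1,c_{\bA}+L_1]$ a \emph{band}. We have shown that \eqref{drift} is available whenever $F(w_s)$ lies in no band. The positions of the bands depend on the instance, but their number $J$ does not.

\medskip
\noindent\emph{Step 3: the noise can lower $F$ by any given amount.} We claim that for each $R>0$ there are $K,L_2<\infty$ and $p_0>0$, independent of the instance and the walk, such that
\begin{equation}\label{drop}
P\Big(\min_{k\le K}F(w_{s+k})\le F(w_s)-R\ \Big|\ \F_s\Big)\ge p_0,
\end{equation}
provided that \eqref{descent} holds with $\rho\ge\|w_s\|+L_2$.

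By the assumption on $\alpha$, we can choose $\beta\in(0,1)$ with
\[
c:=2(\alpha-\beta)-(1+\beta)(G-\sigma)^+>0 .
\]
Apply Step 1 afresh, with a sufficiently small $\epsilon\le\beta/2$ and with $L_0\ge\max(1/\epsilon,2R/\beta)$. Let $L_2$ be the resulting bound on $L$. By \eqref{descent}, \eqref{approx} and homogeneity,
\[
0\le\sup_{\|h\|\le1,\ 0\le t\le1}\big(\Psi(h+te)-\Psi(h)+\alpha t\big)\le3\epsilon .
\]
This supremum depends only on the pattern, so it has finitely many possible values. For small $\epsilon$ it must therefore be zero. By homogeneity, $\Psi(h+te)\le\Psi(h)-\alpha t$ for all $h$ and all $t\ge0$. In particular, $\Psi(Le)\le-\alpha L$ and $2\Psi(h)\le\Psi(2h-Le)-\alpha L$. So the function $H(z,h):=\psi_z(Le)-\psi_z(2h-Le)$ has $\nu$-average
\begin{equation}\label{Hbar}
\bar H(h)\le-2\alpha L-2\Psi(h).
\end{equation}

Put $D_k:=\|Le-h_k\|$. The key estimate is that, when $\|h_k\|\le C_0L$,
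\begin{equation}\label{key}
g_k\cdot(Le-h_k)\le H(z_k,h_k)+GD_k+3\epsilon L .
\end{equation}
To see this, write $\psi=\psi_{z_k}$. If the label is `max', then $g_k\cdot Le\le\psi(Le)$. By \eqref{euler}, the left side is at most $\psi(Le)-\psi(h_k)+3\epsilon L$, and we use $\psi(h_k)\ge\psi(2h_k-Le)-GD_k$. If the label is `min', then $g_k\cdot(2h_k-Le)\ge\psi(2h_k-Le)$. The left side is now at most $\psi(h_k)-\psi(2h_k-Le)+3\epsilon L$, and we use $\psi(h_k)\le\psi(Le)+GD_k$.

We now steer the walk toward $Le$. Define a law $\tilde P$ by drawing $\xi_{s+k+1}$, for each $k<K$, from the uniform law conditioned to lie within $\epsilon$ of $-\sigma(Le-h_k)/D_k$. This point is read as $0$ if $D_k=0$. It always lies in $[-\sigma,\sigma]^d$, so the conditioning event has probability at least a constant $p_1>0$. Thus $d\tilde P/dP\le p_1^{-K}$. The transition law of $Z$ is unchanged, so (P2) applies under $\tilde P$.

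Let $T$ be the first $k$ at which $\Psi(h_k)\le-\beta L$, or $D_k>(1+\beta)L$, or $k=K$. Then $\|h_k\|\le C_0L$ for $k\le T$. For $k<T$, \eqref{key} gives
\[
D_{k+1}^2-D_k^2\le2H(z_k,h_k)+2(1+\beta)(G-\sigma)^+L+O(\epsilon L),
\]
and \eqref{Hbar} gives $\bar H(h_k)\le-2(\alpha-\beta)L$. Sum over $k<T$ and apply (P2). For small $\epsilon$,
\[
\tilde E[D_T^2]+cL\,\tilde E[T]\le L^2+O(L)\le(1+\beta)L^2 .
\]
Hence $\tilde P(D_T>(1+\beta)L)\le1/(1+\beta)\le1-\beta/2$. With $K:=\lceil8L_2/(c\beta)\rceil$, we also get $\tilde P(T=K)\le\beta/4$. So $\Psi(h_T)\le-\beta L$ with $\tilde P$-probability at least $\beta/4$. On this event, \eqref{approx} gives $F(w_{s+T})-F(w_s)\le-\beta L/2\le-R$. This proves \eqref{drop} with $p_0=p_1^K\beta/4$.

\medskip
\noindent\emph{Step 4: time spent in the bands.} Divide time into consecutive blocks. A block that starts with $F$ in a band has length one, and any other block has the length given by \eqref{drift}. Let $Y_i$ be the value of $F$ after $i$ blocks. Its increments are bounded by $\Delta:=G\Lambda L_1$. Order the bands $I_1,\dots,I_J$ by their left endpoints.

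Fix a horizon of $m$ blocks. We construct constants $N_j$, independent of $m$, with the following property for sufficiently large $\rho$. From any stopping index, the conditional expected number of visits of $Y$ to $I_1\cup\dots\cup I_j$ before index $m$ is at most $N_j$. Start with $N_0=0$, and suppose that $N_j$ has been found.

Suppose $Y_i\le\min I_{j+1}-R$ at a stopping index $i$. Until $Y$ reaches $[\min I_{j+1},\infty)$, it can visit only the first $j$ bands. Subtract $\Delta+1$ from each increment that starts in one of them. The modified increments have conditional mean at most $-1$ and size at most $2\Delta+1$. With $\lambda:=(2\Delta+1)^{-2}$, the exponential of $\lambda$ times their stopped sum is therefore a supermartingale. For $Y$ to rise by $R$, either this sum or the total amount subtracted must reach $R/2$. So the probability of visiting $I_{j+1}$ before index $m$ is at most
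\[
\exp(-\lambda R/2)+2(\Delta+1)N_j/R .
\]
Choose $R$ so that this is at most $\frac12$.

Apply \eqref{drop} with $R+2L_1+\Delta$ in place of $R$. After a visit to $I_{j+1}$, with probability at least $p_0$ the process $Y$ falls to $\min I_{j+1}-R$ or below within $K$ blocks. So with probability at least $p_0/2$, there is no visit to $I_{j+1}$ more than $K$ blocks later and before index $m$. We may therefore take $N_{j+1}:=N_j+2(K+1)/p_0$.

It follows that $E[Y_m-Y_0\,|\,\F_0]\le-m+(\Delta+1)N_J$. Choose $m$ so that the right side is at most $-2$. Let $\tau$ be the end of the $m$th block, and put $M:=mL_1$. Finally, let $\rho$ exceed $\Lambda M$ by the largest of the $J$ values of $L_2$ used above. This justifies every use of \eqref{drop}. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem 2:} Let $\theta^*$ violate \eqref{main}, and put $G:=\Gamma(\theta^*)$. Choose $\alpha$ strictly between $(G-\sigma)^+/2$ and $\dist(0,\partial\E(\theta^*))$. By (P1), there is a unit vector $e$ such that
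\begin{equation}\label{Edesc}
\E(\theta+te)\le\E(\theta)-\alpha t\qquad\text{for $\theta$ near $\theta^*$ and small }t\ge0 .
\end{equation}
For $z=(x,u,y)$, set
\[
\delta_z:=\delta(x,u;\theta^*),\qquad A_z:=\Argmax Q(y,\cdot\,;\theta^*),\qquad g_{z,v}:=\delta_z\big(\gamma\nabla Q(y,v;\theta^*)-\nabla Q(x,u;\theta^*)\big).
\]
Label $z$ `max' if $\delta_z\ge0$ and `min' otherwise. Take $M$ and $\rho$ from Lemma~2. Near $\theta^*$, every greedy action at $y$ belongs to $A_z$.

To a point $\theta$ and a stepsize $a$, attach the instance $o_{z,v}:=\gamma\delta_z(Q(y,v;\theta)-V(y;\theta))/a$. It has $F(0)=0$ when $\theta$ is near $\theta^*$. By (A1), as $(\theta,a)\to(\theta^*,0)$,
\[
\ell_{z,v}(w)=\frac{\delta_z}a\Big(\gamma Q(y,v;\theta+aw)-\gamma V(y;\theta)-Q(x,u;\theta+aw)+Q(x,u;\theta)\Big)+o(1),
\]
uniformly for $w$ in bounded sets. So an action that is greedy at $\theta+aw$ has gap $o(1)$ at $w$. Moreover,
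\begin{align}
F(w)&=\sum_{x,u}\mu(x,u)\,\delta(x,u;\theta^*)\,\frac{\delta(x,u;\theta+aw)-\delta(x,u;\theta)}a+o(1)\notag\\
&=\frac{\E(\theta+aw)-\E(\theta)}a+o(1).\label{blow}
\end{align}

At time $n$, take the instance attached to $(\theta_n,a(n))$. Run \eqref{walk} with the samples $Z_{n+k}$ and the noise $\xi_{n+k+1}$. Use the algorithm's action $v_{n+k}$ if it is admissible for a walk, and an action of gap zero otherwise.

We can choose an open neighborhood $O$ of $\theta^*$, a number $\eta>0$ and an index $n_*$ such that the following hold for $n\ge n_*$.
\begin{itemize}
\item If $\theta_n\in O$, the instance satisfies \eqref{descent}. This follows from \eqref{Edesc} and \eqref{blow}.
\item If $\theta_{n+k}\in O$ and $|\zeta_{n+k}|\le\eta$ for all $k\le M$, then
\begin{equation}\label{transfer}
\E(\theta_{n+k})-\E(\theta_n)\le a(n)\big(F(w_k)+1\big),\qquad k\le M .
\end{equation}
Indeed, $a(n+k)/a(n)\to1$, and the sample gradient in \eqref{FG} is as close as we wish to $g_{Z_{n+k},v_{n+k}}$. By induction on $k\le M$, the point $w_k$ is as close as we wish to $(\theta_{n+k}-\theta_n)/a(n)$, and $v_{n+k}$ is admissible. Now use \eqref{blow}.
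\end{itemize}

Fix $n_0\ge n_*$ and define stopping times $n_j$ recursively. If $\theta_{n_j}\in O$, apply Lemma~2 to the walk started at $n_j$, and put $n_{j+1}:=n_j+\tau$ and $S_j:=F(w_\tau)$. Otherwise put $n_{j+1}:=n_j+1$ and $S_j:=-2$. The $S_j$ are bounded and $\F_{n_{j+1}}$-measurable, and $E[S_j|\F_{n_j}]\le-2$. Since $1\le n_{j+1}-n_j\le M$, we have $\sum_ja(n_j)=\infty$ and $\sum_ja(n_j)^2\le\sum_na(n)^2$. Martingale convergence gives $\sum_ja(n_j)(S_j+1)=-\infty$ a.s.

As $\E\ge0$, \eqref{transfer} shows that the event $\{\theta_n\in O,\ |\zeta_n|\le\eta\text{ for all }n\ge n_0\}$ is null. Taking the union over $n_0$ and using (A2), the iterates a.s.\ do not converge to a point of $O$. Countably many such neighborhoods cover the set of points that violate \eqref{main}. \hfill$\Box$

\bigskip
We add four comments. The last three refer to the example of Section~3.2.
\begin{enumerate}
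\item Under (C1), $\Gamma$ is bounded by $(1+\gamma)\big(\max|r|+(1+\gamma)\sup|Q|\big)\sup\|\nabla Q\|$. With $\sigma$ at least this large, every limit of FG-DQN is a.s.\ Clarke critical.

\item The failure is stable. With $\eta=\frac12$, all inequalities in \eqref{barrier} and \eqref{small} are strict, as are $\E'(0\pm)<0$. So the iterates converge to a point that is not Clarke critical for all nearby rewards, features, policies and discount factors.

\item The limit need not minimize $\E$ to within any constant factor, even when $\E$ is strongly convex. For $\lambda\ge4$, change the feature column to $(-1,-\lambda^3,1,\lambda)$ and the reward in state~2 to $-4\lambda$. Then \eqref{barrier} holds with $B(1)=2\lambda^3$, $B(2)=0$ and $\eta=1$. As the switching probability tends to zero,
\[
\E'(0-)\to-(\lambda^3-\lambda-2),\qquad\E'(0+)\to-(\lambda^2-2\lambda-1),\qquad\lim\E\Big(\frac{8\lambda}{\lambda-2}\Big)\le36 .
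\]
So for a small switching probability $\E$ is strongly convex and $\min\E\le37$. Under \eqref{small}, the iterates converge to $0$, where $\E(0)=4+4\lambda^2$.

\item Gaussian noise cannot remove the barrier quickly. Multiply the rewards by $\lambda$ and let $\xi_n$ be standard Gaussian. The induction in Lemma~1 applies, with $B$ and $\eta$ multiplied by $\lambda$, for as long as $|\xi_n|\le\lambda$. So with probability at least $1-2N\exp(-\lambda^2/2)$, we have $\theta_n<12\lambda a(n)$ for all $n\le N$.
\end{enumerate}

\subsection{Comparison with other sampling schemes}

Independent triplets $Z_n$ are suggested in \cite{ABDP} as an alternative with a similar analysis. The two cases behave differently. With i.i.d.\ triplets of law $\nu$ and $\sigma>0$, the iteration in Theorem~1 is an unbiased Robbins--Monro scheme for a convex parabola, and it converges to the minimizer. The failure is caused entirely by the order of the samples.

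A deterministic order can fail as well. In the two-state example, play `stay' nineteen times and then `switch', and repeat. The barrier holds along every path, and (P2) applies to the position in the cycle. So Lemma~1 remains valid, also with $\sigma=0$. This is a cyclic incremental gradient method for forty functions whose average is a parabola. It shows that the enlarged critical set in the convergence theorem of Pauwels \cite{Pauwels} cannot be replaced by the Clarke critical set, even after excluding a null set of initial points.

The proof of Theorem~2 uses only that $Z_n$ is a finite irreducible chain with stationary law $\nu$. It therefore also covers independent sampling and round robin sampling of the state-action pairs.

\section{Conclusions and future directions}

On a single trajectory, FG-DQN can converge to a point at which the Bellman error is smooth and has nonzero gradient. The worst-case size of that gradient is exactly $(G-\sigma)^+/2$. Three questions remain.
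\begin{enumerate}
\item Theorem~2 describes the limit when there is one. It does not assert convergence, nor that the limit is a local minimum when $\sigma\ge G$. Avoidance results such as those of \cite{DDJ,LH} would have to be extended to Markov samples.
\item The factor $\frac12$ comes from \eqref{key}, which uses that each sample has either a convex or a concave kink. With ReLU networks one sample can have both, and we do not know the sharp constant.
\item Drawing the updated pair from a finite replay buffer weakens the correlation between the sample and the iterate. It would be useful to know how the worst-case gradient depends on the buffer and minibatch sizes.
\end{enumerate}

\bigskip
\noindent\textbf{\large Appendix: Clarke subdifferentials and the Poisson equation}

\bigskip
For a locally Lipschitz function $f$, the Clarke subdifferential $\partial f(\theta^*)$ is the convex hull of all limits of gradients of $f$ at points tending to $\theta^*$. It is nonempty, compact and convex. We use two standard facts.

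\begin{itemize}
\item\textbf{(P1)} By \cite[Chapter~2]{Clarke},
\[
\limsup_{\theta\to\theta^*,\ t\downarrow0}\frac{f(\theta+te)-f(\theta)}t=\max_{g\in\partial f(\theta^*)}g\cdot e .
\]
If $0\notin\partial f(\theta^*)$ and $e$ is the unit vector opposite to its element of least norm, the right side equals $-\dist(0,\partial f(\theta^*))$.

\item\textbf{(P2)} Let $w_k$ be adapted, and let each $H(z,\cdot)$ be $K$-Lipschitz on a set containing the $w_k$. Put $\bar H:=\sum_z\nu(z)H(z,\cdot)$. Let $\Pi$ be the matrix with all rows equal to $\nu$, and put $\hat H(\cdot,w):=(I-\mathsf P+\Pi)^{-1}H(\cdot,w)$. Then $H-\bar H=\hat H-\mathsf P\hat H$, and so
\begin{align*}
H(Z_k,w_k)-\bar H(w_k)={}&\big[\hat H(Z_k,w_k)-\hat H(Z_{k+1},w_{k+1})\big]+\big[\hat H(Z_{k+1},w_k)-\mathsf P\hat H(Z_k,w_k)\big]\\
&+\big[\hat H(Z_{k+1},w_{k+1})-\hat H(Z_{k+1},w_k)\big].
\end{align*}
The first bracket telescopes, the second is a martingale difference, and the third is $O(K\|w_{k+1}-w_k\|)$. This is the classical decomposition of \cite{BMP}. In particular, let $T$ be a bounded stopping time. Suppose that up to $T$ the steps have length at most $\Lambda$ and $\max_z|H(z,w_k)|\le H_0$. Then
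\[
\Big|E\sum_{k<T}\big(H(Z_k,w_k)-\bar H(w_k)\big)\Big|\le C\big(H_0+K\Lambda\,E[T]\big),
\]
where $C$ depends only on $\mathsf P$.
\end{itemize}

\end{document}
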